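\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\begin{document}

\title{THE GENERALIZED JOIN THE SHORTEST ORBIT QUEUE SYSTEM: EXACT ASYMPTOTICS OF THE SHORTER ORBIT IN THE WHOLE STABILITY REGION}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a Markovian single server retrial system with two orbits and constant retrial rates. It is fed by two dedicated streams and by a smart stream, of positive rate, whose blocked jobs join the shorter orbit. Dimitriou showed that, for a fixed difference of the orbit lengths, the stationary probabilities decay like $\rho^{2m}$ in the minimum $m$, provided that the system is strongly pooled and both dedicated loads are below the total load $\rho$. The other cases were left open. We prove that for every stable choice of parameters these probabilities are asymptotic to a constant times $m^{\kappa}z_*^{-m}$. The rate $z_*$, the exponent $\kappa$ and the dependence on the difference are explicit. The exponent is one of $-\frac32,-\frac12,0,\frac12,1$, and all five values occur. The same asymptotics hold for the marginal distribution of the minimum. Under strong pooling we find the exact bound on the dedicated loads for the $\rho^{2m}$ law. Below this bound, and under two further explicit inequalities, we prove that a previously heuristic approximation is uniformly accurate at large states.
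\end{abstract}

\section{Introduction}
This paper concerns the stationary tail of the \emph{generalized join the shortest orbit queue} (GJSOQ) system of Dimitriou \cite{dim}. A server without a waiting room receives three Poisson streams. A blocked job of dedicated stream $k$ enters orbit $k$, a blocked smart job enters the shorter orbit, and each nonempty orbit retries at its own constant rate. We ask how unlikely it is that both orbits are long, and how far apart they are when this happens.

\subsection{Related work}
For two queues without retrials or dedicated traffic, exactly geometric decay of the shorter queue goes back to Kingman \cite{king}. See \cite{taka} for unequal servers and \cite{ksm} for more queues. Dedicated traffic leads to the generalized join the shortest queue (GJSQ) model. It was analysed by Foley and McDonald \cite{foley} through a change of measure, by Kurkova and Suhov \cite{ks} through Malyshev's method, and by Li, Miyazawa and Zhao \cite{lmz} through matrix-analytic arguments. Zafari \cite{zaf} applied the kernel method to it; see the survey \cite{zhao}.

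The closest general result is due to Miyazawa \cite{miya}. He characterized the rough, that is logarithmic, decay rates of two-sided double quasi-birth-and-death processes, and evaluated them completely for the GJSQ model. The censored chain used below is a process of this kind. Rough rates do not determine a polynomial factor. For homogeneous walks in the quarter plane such factors are known, and along a coordinate axis their exponents are $-\frac32$, $-\frac12$, $0$ and $1$ \cite{km,zhao}.

The two-orbit retrial system without smart jobs was solved in \cite{any}. Song, Liu and Zhao \cite{slz} found its asymptotics along the axes by censoring on the busy states. The symmetric system with smart jobs only is treated in \cite{dimsym}. For the GJSOQ system, \cite[Theorem 4.1]{dim} gives the $\rho^{2m}$ law for a fixed difference under the conditions
\begin{equation}\label{old}
\max\{\rho_1,\rho_2\}<\rho<1,\qquad |\gamma_1-\gamma_2|<\lambda_0,
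\end{equation}
in the notation of Section \ref{model}. The second condition is called \emph{strong pooling}. That paper leaves open the decay when \eqref{old} fails, the marginal distribution of the minimum, and the stability criterion for the uncensored process.

\subsection{Contribution}
\paragraph{Fundamental contribution.}
Theorem \ref{main} replaces \eqref{old} by stability alone; we assume $\lambda_0>0$ throughout. It gives the decay rate, the polynomial factor and the limit law of the difference in closed form, including all critical cases. Its error term is summable over the difference, so it also gives the marginal distribution of the minimum. One of its five exponents, $\kappa=\frac12$, is absent from the quarter plane list above. It arises when a pole on one side of the diagonal meets a branch point on the other.

We use the censoring of \cite{slz,dim}, the kernel method with a stepwise enlargement of convergence domains as in \cite{km,zhao}, and exponential twisting as in \cite{foley}. The work specific to this model lies in locating the first singularity produced by the two axes and the diagonal together, and in proving that it never cancels. The proof also covers the GJSQ model without retrials. There it overlaps with \cite{foley,ks,lmz,miya,zaf}, and we claim no priority for the cases treated in those works.

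\paragraph{Application oriented contribution.}
Corollary \ref{cor} gives the exact amount of dedicated traffic that a strongly pooled system can carry while keeping the $\rho^{2m}$ law. For the retrial system it is strictly more than \eqref{old} allows. Within this range, Theorem \ref{unif} proves the heuristic approximation of \cite[Section 4.2]{dim} under two explicit inequalities. The approximation can fail without them, even when \eqref{old} holds.

Sections \ref{model} and \ref{stability} contain the model and its stability condition. The results are stated in Section \ref{results}, proved in Section \ref{proofs}, and illustrated in Section \ref{num}. Four lemmas are proved in the appendices.

\section{System model}\label{model}
The smart stream has rate $\lambda_0>0$, the dedicated streams have rates $\lambda_1,\lambda_2\ge0$, and $\lambda=\lambda_0+\lambda_1+\lambda_2$. Ties are broken by a fair coin. Services are exponential with rate $\mu>0$, and orbit $k$, when nonempty, retries at rate $\alpha_k>0$. Let $N_k$ be the length of orbit $k$. Let $C=1$ if the server is busy and $C=0$ otherwise. We write $k'=3-k$.

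An invariant measure $p_{i,j}(c)$ of $(N_1,N_2,C)$ satisfies, at the idle states,
\begin{equation}\label{idle}
(\lambda+\alpha_11_{\{i>0\}}+\alpha_21_{\{j>0\}})\,p_{i,j}(0)=\mu\, p_{i,j}(1).
\end{equation}
Put
\begin{equation}\label{par}
\nu_k=\frac{\mu\alpha_k}{\lambda+\alpha_1+\alpha_2},\qquad \theta_k=\frac{\alpha_k}{\lambda+\alpha_k},
\end{equation}
so that $\nu_k+\theta_k\nu_{k'}=\mu\theta_k$. Substituting \eqref{idle} into the balance equations at the busy states gives exactly the balance equations, for $p_{i,j}(1)$, of the following continuous time chain $Q$ on $\mathbb N_0^2$.
\begin{itemize}
\item Queue $k$ grows at rate $\lambda_k+\lambda_0$, $\lambda_k+\lambda_0/2$ or $\lambda_k$, according as it is shorter than, equal to, or longer than queue $k'$.
\item A nonempty queue $k$ shrinks at rate $\nu_k$ if queue $k'$ is nonempty, and at rate $\nu_k+\theta_k\nu_{k'}$ otherwise.
\end{itemize}
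We study $Q$ for arbitrary $\nu_k>0$ and $\theta_k\in[0,1)$. The GJSOQ system corresponds to \eqref{par}, and the GJSQ model to $\theta_1=\theta_2=0$. Set
\[
\rho=\frac{\lambda}{\nu_1+\nu_2},\quad \rho_k=\frac{\lambda_k}{\nu_k},\quad b_k=\lambda_0+\lambda_{k'},\quad \gamma_k=\nu_k\rho^2+\lambda_{k'},\quad S=\lambda+\nu_1+\nu_2 .
\]
The loads agree with those of \cite{dim}. The quantities $\gamma_k$ there are ours multiplied by $\lambda+\alpha_1+\alpha_2$.

\section{On the stability condition}\label{stability}
\begin{lemma}\label{stab}
The chain $Q$ is positive recurrent if and only if
\begin{equation}\label{st}
\rho<1,\qquad \lambda_k+\theta_kb_k<\nu_k+\theta_k\nu_{k'},\quad k=1,2 .
\end{equation}
In that case its stationary distribution $\pi$ has a finite exponential moment.
\end{lemma}
\begin{proof}See Appendix \ref{appA}.\end{proof}

Both $Q$ and $(N_1,N_2,C)$ are irreducible and have bounded rates. By \eqref{idle}, one has a summable invariant measure exactly when the other does. They are therefore stable together, as conjectured in \cite[Section 3]{dim}. Under \eqref{par}, condition \eqref{st} becomes
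\[
\lambda\max\Big\{\frac{\lambda}{\alpha_1+\alpha_2},\frac{\lambda_1}{\alpha_1},\frac{\lambda_2}{\alpha_2}\Big\}<\mu-\lambda .
\]
We assume \eqref{st} from now on. The stationary probabilities of the retrial system are then given by $p_{i,j}(1)=\mathbb P(C=1)\pi(i,j)$ and \eqref{idle}.

\section{Main results}\label{results}
Let $\pi^k_{m,l}$ be the $\pi$-probability that queue $k'$ has length $m$ and queue $k$ has length $m+l$, where $m,l\ge0$. For $l=0$ we omit the superscript.

\subsection{Decay in the minimum direction}
Define
\begin{gather*}
u_k(z)=\lambda_k+\frac{\nu_{k'}}z,\qquad v_k(z)=\nu_k+b_kz,\qquad U_k(z)=u_k(z)+\frac{\lambda_0}2,\\
\sigma_k=\frac{S+\sqrt{S^2-4u_kv_k}}2,\qquad X_k=\frac{v_k}{\sigma_k},\qquad \eta_k=\frac{u_k}{\sigma_k},\qquad \Delta=S-U_1X_1-U_2X_2 .
\end{gather*}
There are three kinds of candidate for the decay parameter.
\begin{enumerate}
\item \emph{The diagonal.} Put $z_0=\rho^{-2}$ if $|\gamma_1-\gamma_2|\le\lambda_0$, and $z_0=\infty$ otherwise.
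\item \emph{The branch points.} If $\lambda_k>0$, let $z_k^+$ be the larger root of $4u_k(z)v_k(z)=S^2$. If $\lambda_k=0$, put $z_k^+=\infty$.
\item \emph{The axes.} Let $g_k(x)=1-\theta_k+\theta_k/x$. By monotonicity and \eqref{st}, the equation
\begin{equation}\label{xstar}
\lambda_kx+\frac{\theta_kb_k}{g_k(x)}=\nu_k+\theta_k\nu_{k'}
\end{equation}
has at most one root $x_k^*>1$. Put $x_k^*=\infty$ if there is none, and $y_k^*=1/g_k(x_k^*)$ otherwise. Call $k$ \emph{active} if $x_k^*<\infty$ and $\lambda_kx_k^*+b_ky_k^*\le S/2$. Put
\[
\zeta_k=\frac{\nu_{k'}x_k^*}{b_ky_k^*}\quad\text{if $k$ is active},\qquad \zeta_k=\infty\quad\text{otherwise}.
\]
\end{enumerate}
Each candidate is found by solving at most a quadratic equation. Let
\[
z_*=\min\{z_0,z_1^+,z_2^+,\zeta_1,\zeta_2\}.
\]
Lemmas \ref{roots} and \ref{delta} show that $1<z_*<\infty$, that at most one index is active, and that $z_1^+=z_2^+=z_*$ is impossible. Define
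\[
n_0=\begin{cases}0,&z_*<z_0,\\1,&z_*=z_0,\ |\gamma_1-\gamma_2|=\lambda_0,\\2,&z_*=z_0,\ |\gamma_1-\gamma_2|<\lambda_0,\end{cases}
\qquad
n_1=\begin{cases}0,&z_*<\min\{\zeta_1,\zeta_2\},\\1,&z_*=\zeta_k=z_k^+\text{ for some }k,\\2,&z_*=\zeta_k<z_k^+\text{ for some }k,\end{cases}
\]
and
\[
n=n_0+n_1,\qquad \kappa=\begin{cases}n/2-1,&n\ge1,\\-3/2,&n=0.\end{cases}
\]
When $z_*<z_0$, let $k_*$ be the index with $\zeta_k=z_*$ if there is one, and otherwise the index with $z_k^+=z_*$. When $z_*=z_0$, neither index is called $k_*$. Finally put $w_0^k=1$ and, with all functions evaluated at $z_*$,
\begin{equation}\label{profile}
w_l^k=\frac{U_k}{u_k}\,\eta_k^{\,l}+1_{\{k=k_*\}}\frac{\Delta}{v_k}\sum_{i=0}^{l-1}\eta_k^{\,i}X_k^{-(l-1-i)},\qquad l\ge1 .
\end{equation}

\begin{theorem}\label{main}
Suppose that $\lambda_0>0$ and that \eqref{st} holds. There are $c_*>0$ and $\tau>1$ such that, as $m\to\infty$, uniformly in $l\ge0$ and $k=1,2$,
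\begin{equation}\label{asym}
\pi^k_{m,l}=c_*\,m^{\kappa}z_*^{-m}\big(w_l^k+O(m^{-1/2}\tau^{-l})\big).
\end{equation}
The sum $w=1+\sum_{k}\sum_{l\ge1}w_l^k$ is finite, and
\begin{equation}\label{marg}
\pi\big(\min\{Q_1,Q_2\}=m\big)=c_*w\,m^{\kappa}z_*^{-m}\big(1+O(m^{-1/2})\big).
\end{equation}
In particular, the law of the difference, given that the minimum is $m$, converges in total variation to the law with weights $w_l^k/w$.

For the GJSOQ system, \eqref{asym} and \eqref{marg} hold for each server state. The constant $c_*$ is multiplied by $\mathbb P(C=1)$ for a busy server, and by $\mu\,\mathbb P(C=1)/(\lambda+\alpha_1+\alpha_2)$ for an idle one.
\end{theorem}
\begin{proof}See Section \ref{pmain}.\end{proof}

Under strong pooling the answer depends only on the thresholds
\[
\bar\rho_k=\rho+\rho(1-\rho)\frac{\theta_k\nu_{k'}}{\nu_k}.
\]
For the GJSOQ system, $\bar\rho_k=\rho+\rho(1-\rho)\alpha_{k'}/(\lambda+\alpha_k)>\rho$.

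\begin{corollary}\label{cor}
Suppose that \eqref{st} holds and $|\gamma_1-\gamma_2|<\lambda_0$.
\begin{enumerate}
\item[(i)] If $\rho_k<\bar\rho_k$ for both $k$, then $z_*=\rho^{-2}$, $\kappa=0$, and
\begin{equation}\label{oldprofile}
w_l^k=\frac{\gamma_{k'}+\lambda_0/2}{\gamma_{k'}}\Big(\frac{\rho\gamma_{k'}}{\gamma_k+\lambda_0}\Big)^l,\qquad l\ge1 .
\end{equation}
\item[(ii)] If $\rho_k=\bar\rho_k$ for some $k$, then $z_*=\rho^{-2}$, $\kappa=1$, and \eqref{oldprofile} holds.
\item[(iii)] If $\rho_k>\bar\rho_k$ for some $k$, then $z_*=\zeta_k<\rho^{-2}$ and $\kappa=0$.
\end{enumerate}
Thus $\rho^{-2m}\pi^k_{m,l}$ has a finite limit exactly in case (i).
\end{corollary}
\begin{proof}See Section \ref{pcor}.\end{proof}

Case (i) contains \cite[Theorem 4.1]{dim}. In that case \eqref{marg} is the marginal formula proposed in \cite[Section 4.1]{dim}.

\subsection{Stationary approximations}
In case (i) we can also control the relative error when the difference is large.

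\begin{theorem}\label{unif}
Assume case (i) of Corollary \ref{cor}. Fix $k$ and put
\[
\eta=\frac{\rho\gamma_{k'}}{\gamma_k+\lambda_0},\qquad \bar y=\frac{\eta}{\rho^2},\qquad q=\frac{b_k\bar y^2}{\nu_{k'}},\qquad s=(1-\theta_k+\theta_k\eta)\bar y .
\]
If $q<1$ and $s<1$, then there is $\varepsilon>0$ such that, for all $m\ge0$ and $l\ge1$,
\begin{equation}\label{two}
\pi^k_{m,l}=c_*w_l^k\rho^{2m}\Big(1+\frac{s-q}{1-s}\,q^m+O\big(e^{-\varepsilon(m+l)}\big)\Big).
\end{equation}
\end{theorem}
\begin{proof}See Section \ref{punif}.\end{proof}

\begin{remark}\label{sharp}
The two-term form in \eqref{two} was derived heuristically in \cite{dim}, following \cite{kmst}. Within case (i), the hypotheses $q<1$ and $s<1$ are necessary for \eqref{two}, except possibly when $s=q>1$. Indeed, the formula is undefined if $s=1$. If $q<1<s$, its main term is negative at $m=0$. If $q\ge1$ and $s\notin\{1,q\}$, it contradicts \eqref{asym}.
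\end{remark}

\section{Proofs of main results}\label{proofs}
When $k$ is fixed we drop it, and write $a=\lambda_k$, $b=b_k$, $\nu=\nu_k$, $\nu'=\nu_{k'}$. Let
\begin{equation}\label{kernel}
\begin{gathered}
G(x,y)=ax+by+\frac\nu x+\frac{\nu'}y,\\
K(z,x)=S-G(x,z/x)=S-ux-\frac vx=\frac{\sigma\,(x-X)(1-\eta x)}{x}.
\end{gathered}
\end{equation}
Note that $G(x,x)=\lambda x+(\nu_1+\nu_2)/x$ equals $S$ exactly at $x=1$ and $x=1/\rho$, and is smaller in between.

A \emph{nonnegative series} is a Laurent series $f$ with nonnegative coefficients. It satisfies $|f(z)|\le f(|z|)$. We call it \emph{aperiodic} if two consecutive coefficients are positive; the inequality is then strict off the positive axis. On the positive axis $f$ is a convex function of $\log z$. Hence $f'(z)>0$ at any interior point where $f$ exceeds an earlier value.

\subsection{Proof of Theorem \ref{main}}\label{pmain}
We begin with two lemmas on the kernel. An interval $(1,z^+]$ with $z^+=\infty$ means $(1,\infty)$.

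\begin{lemma}\label{roots}
\begin{enumerate}
\item[(a)] We have $z^+\ge\rho^{-2}$. On $1<|z|<z^+$, $X$ and $\eta$ are nonnegative series, and $X$ is aperiodic. Also $X(1)\le1$, and $\eta<1$ on $(1,z^+]$. If $z^+<\infty$, then $1/\sigma$, $X$ and $\eta$ are analytic at the points of $|z|=z^+$ other than $z^+$. Near $z^+$ they are analytic in $t=\sqrt{1-z/z^+}$, and $dX/dt\ne0$ at $t=0$.
\item[(b)] There is $x^+\in(1,\infty]$ such that, for $x>1$, the equation $G(x,y)=S$ has two distinct positive roots $y$ exactly when $x<x^+$. Let $Y(x)$ be the smaller one, and put
\[
Z(x)=xY(x),\qquad \psi(x)=g(x)Y(x).
\]
Then $Y$, $Z$ and $\psi$ are aperiodic nonnegative series on $1<|x|<x^+$, and their common limit at $1$ is at most $1$.
\item[(c)] Let $z\in(1,z^+]$ and $X(z)>1$. Then $X(z)<x^+$ and $Z(X(z))<z$. If moreover $z<\zeta$, then $\psi<1$ on $(1,X(z)]$.
\item[(d)] If $k$ is active, then $1<\zeta\le z^+$, $X(\zeta)=x^*$, $by^{*2}<\nu'$, $\psi(x^*)=1$, and $\psi<1$ on $(1,x^*)$. Moreover $a>0$ and $\nu+b\le S/2$. At most one index is active.
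\end{enumerate}
\end{lemma}
\begin{proof}See Appendix \ref{appB}.\end{proof}

From now on $t=\sqrt{1-z/z_*}$.

\begin{lemma}\label{delta}
\begin{enumerate}
\item[(a)] $X_k(z)<\sqrt z$ on $(1,\rho^{-2})$. Also $X_1(\rho^{-2})=X_2(\rho^{-2})=1/\rho$ if and only if $|\gamma_1-\gamma_2|\le\lambda_0$. If this inequality is strict, both $z_k^+$ exceed $\rho^{-2}$.
\item[(b)] $z_*<\infty$ and $\Delta>0$ on $(1,z_*)$. As a function of $t$, $\Delta$ vanishes at $0$ to order exactly $n_0$. The equalities $z_1^+=z_2^+=z_*$ cannot both hold.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix \ref{appC}.\end{proof}

\paragraph{Step 1: functional equations.}
Let $\beta_l=\pi^k_{0,l}$ and
\[
P(z)=\sum_{m\ge0}\pi_{m,0}z^m,\qquad F_k(z,x)=\sum_{m\ge0,\,l\ge1}\pi^k_{m,l}z^mx^l,\qquad B_k(x)=\sum_{l\ge1}\beta_lx^l .
\]
With $\pi^k_{-1,l}=0$, the balance equations are, for $l\ge1$,
\begin{equation}\label{bal}
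\begin{split}
S\pi^k_{m,l}={}&\big(a+\tfrac{\lambda_0}2 1_{\{l=1\}}\big)\pi^k_{m,l-1}+\nu'\pi^k_{m+1,l-1}+\nu\pi^k_{m,l+1}+b\pi^k_{m-1,l+1}\\
&+1_{\{m=0\}}\nu'\big((1-\theta)\beta_l+\theta\beta_{l+1}\big).
\end{split}
\end{equation}
The balance equations on the diagonal say that
\begin{equation}\label{diag}
SP=E_1+E_2,\qquad\text{where}\quad E_k(z)=v(z)\sum_{m\ge0}\pi^k_{m,1}z^m+\nu'(\beta_0+\theta\beta_1).
\end{equation}
Let $r$ and $r_k$ be the radii of convergence of $P$ and $B_k$. By Lemma \ref{stab} they exceed $1$, and $F_k$ converges in a bidisc with both radii above $1$. Each $E_k$ has nonnegative coefficients, so its radius is at least $r$ by \eqref{diag}. Summing \eqref{bal} against $z^mx^l$ gives
\begin{equation}\label{fe}
K(z,x)F(z,x)=U(z)xP(z)-E(z)+R(z,x),
\end{equation}
where
\[
R(z,x)=\nu'\big[(g(x)-x/z)B(x)+(1-x/z)\beta_0\big].
\]
Since $B(0)=0$, the function $R$ is analytic for $z\neq0$ and $|x|<r_k$.

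For $z$ slightly above $1$ we may put $x=X(z)$ in \eqref{fe}, because $X(1)\le1$. Together with \eqref{diag} this yields
\begin{align}
E_k(z)&=U_k(z)X_k(z)P(z)+R_k(z,X_k(z)),\label{E}\\
\Delta(z)P(z)&=R_1(z,X_1(z))+R_2(z,X_2(z)).\label{P}
\end{align}
Inserting \eqref{E} into \eqref{fe} and using \eqref{kernel}, we get for such $z$ and small $x$
\begin{equation}\label{F}
F(z,x)=\frac{x}{\sigma(1-\eta x)}\Big[UP(z)+\frac{R(z,x)-R(z,X)}{x-X}\Big].
\end{equation}
The divided difference is analytic in $(x,X)$ for $|x|,|X|<r_k$. Likewise, for $x$ slightly above $1$ we may put $z=Z(x)$ in \eqref{fe}. This gives
\begin{equation}\label{B}
\nu'(1-\psi(x))B(x)=\big((a+\tfrac{\lambda_0}2)Z+\nu'\big)P(Z)-YE(Z)+\nu'(Y-1)\beta_0 .
\end{equation}

\paragraph{Step 2: the domains of convergence.}
The next lemma will exclude cancellations.

\begin{lemma}\label{div}
(a) If $k$ is active, then $B_k(x_k^*)=\infty$. (b) If $z_k^+<\infty$, then $F_k(z_k^+,x)=\infty$ for every $x>X_k(z_k^+)$.
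\end{lemma}
\begin{proof}See Appendix \ref{appD}.\end{proof}

\begin{lemma}\label{cont}
We have $r\ge z_*$, and $X_k<r_k$ on $(1,z_*)$. If $\zeta_k>z_*$, then $X_k(z_*)<r_k$. If $\zeta_k=z_*$, then $r_k=x_k^*$ and $B_k$ has a simple pole there.
\end{lemma}
\begin{proof}
We first show that, for finite $z$,
\begin{equation}\label{claim}
1<z\le\min\{r,z_k^+\}\ \text{ and }\ z<\zeta_k\quad\Longrightarrow\quad X_k(z)<r_k .
\end{equation}
We may assume that $x_0=X_k(z)>1$. By Lemma \ref{roots}(c), $x_0<x^+$, $Z(x_0)<r$, and $\psi<1$ on $(1,x_0]$. Since $Z(1)\le1$, convexity gives $Z<r$ on $(1,x_0]$. Hence $|Z|<r$ and $|\psi|<1$ on an annulus $1<|x|<x_0+\varepsilon$. Equation \eqref{B} continues $B_k$ analytically to this annulus, which proves \eqref{claim}.

Suppose that $r<z_*$. By \eqref{claim} and continuity, $|X_k(z)|<r_k$ on an annulus $1<|z|<r+\varepsilon<z_*$, for both $k$. Since $S-\Delta$ is a nonnegative series, $|\Delta(z)|\ge\Delta(|z|)>0$ there. Then \eqref{P} continues $P$ to a disc of radius greater than $r$, which is impossible. So $r\ge z_*$, and the two bounds on $X_k$ follow from \eqref{claim}.

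Let $\zeta_k=z_*$. By Lemma \ref{roots}(c,d), $x^*<x^+$ and $Z(x^*)<z_*\le r$. As above, the right side of \eqref{B} is analytic on $1<|x|<x^*+\varepsilon$. Also $|\psi|<1$ on $1<|x|<x^*$, $\psi(x^*)=1$ and $\psi'(x^*)>0$. Thus $r_k\ge x^*$, and $B_k$ has at most a simple pole at $x^*$. Lemma \ref{div}(a) shows that the pole is present.
\end{proof}

\paragraph{Step 3: continuation to a slit disc.}
By Lemma \ref{cont}, the Taylor coefficients in $x$ of the right side of \eqref{F} are analytic on $1<|z|<z_*$. So each series $\sum_m\pi^k_{m,l}z^m$ converges for $|z|<z_*$, and \eqref{F} holds coefficientwise on that annulus.

If $k_*$ is defined, then $X_{k_*}(z_*)>1$, since this number is either $x^*_{k_*}$ or $1/\eta_{k_*}(z_{k_*}^+)$. Choose $\tau>1$ with $\tau<r_k$ and $\tau\eta_k(z_*)<1$ for both $k$, and with $\tau<X_{k_*}(z_*)$ if $k_*$ is defined. For real $z$ just below $z_*$, the right side of \eqref{F} is analytic on $|x|\le\tau$. By nonnegativity, $F_k$ converges for $|z|<z_*$ and $|x|\le\tau$.

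Let $|z|=z_*$ and $z\ne z_*$. Both $X_k$ and $S-\Delta$ are aperiodic, so
\[
|X_k(z)|<X_k(z_*)\le r_k,\qquad |S-\Delta(z)|<S-\Delta(z_*)\le S,\qquad \tau|\eta_k(z)|<1 .
\]
Hence \eqref{P} and \eqref{F} continue $P$ and $F_k(\cdot,x)$ analytically across $z$, uniformly in $|x|\le\tau$.

Near $z_*$, the functions $1/\sigma_k$, $X_k$ and $\eta_k$ are analytic in $t$. They are analytic in $z$ if $z_k^+>z_*$. If $\zeta_k>z_*$, both statements also hold for $R_k(z,X_k(z))$. If $\zeta_k=z_*$, then $X_k-x_k^*$ vanishes to order exactly $n_1$ in $t$. This follows from Lemma \ref{roots}(a) when $z_*=z_k^+$, and from $X_k'(z_*)>0$ otherwise. The factor multiplying $B_k$ in $R_k(z_*,x^*)$ is
\[
\nu'\big(g(x^*)-x^*/\zeta\big)=\nu'/y^*-by^*>0 .
\]
So $R_k(z,X_k(z))$ has a pole of order exactly $n_1$ in $t$. This happens for at most one $k$.

By compactness, $P$ and $F_k(\cdot,x)$ are analytic in a slit disc $\{|z|<z_*+\varepsilon\}\setminus[z_*,\infty)$, and meromorphic in $t$ at $t=0$, uniformly in $|x|\le\tau$.

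\paragraph{Step 4: the leading singular term of $P$.}
If $n\ge1$, we claim that $P$ has a pole of order exactly $n$ in $t$. When $n_1\ge1$, this follows from \eqref{P}, Step 3 and Lemma \ref{delta}(b). When $n_1=0$, we have $z_*=\rho^{-2}$ and $X_k(z_*)=1/\rho$. The claim then follows from
\[
R_k(\rho^{-2},1/\rho)=\nu_{k'}(1-\rho)\big[(1-\theta_k)B_k(1/\rho)+\beta_0\big]>0 .
\]

If $n=0$, then $P$ is analytic in $t$, and we claim that $dP/dt\neq0$ at $t=0$. Let $k=k_*$, so that $z_*=z_k^+<z_{k'}^+$. Functions analytic in $z$ have zero $t$-derivative at $t=0$. Differentiating \eqref{P} there gives
\[
\Delta(z_*)\frac{dP}{dt}=\big[U_kP+\partial_xR_k(z_*,X_k)\big]\frac{dX_k}{dt}.
\]
The bracket is the value of the bracket in \eqref{F} at $z=z_*$ and $x=X_k(z_*)=1/\eta_k(z_*)$. Suppose that it vanishes. Then the right side of \eqref{F} at $z=z_*$ is analytic on $|x|<r_k$. By monotone convergence, its Taylor coefficients are $\sum_m\pi^k_{m,l}z_*^m$. Since $r_k>X_k(z_*)$, this contradicts Lemma \ref{div}(b). The claim follows.

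By the \emph{leading coefficient} of a function we mean its coefficient of $t^{-n}$ if $n\ge1$, and its coefficient of $t$ if $n=0$. We have shown that the leading coefficient $d$ of $P$ is nonzero.

\paragraph{Step 5: the leading singular term of $F_k$.}
Let $W_k(x)=\sum_{l\ge1}w_l^kx^l$. By \eqref{profile}, with all functions evaluated at $z_*$,
\[
W_k(x)=\frac{U_kx}{\sigma_k(1-\eta_kx)}+1_{\{k=k_*\}}\frac{\Delta\, x}{\sigma_k(X_k-x)(1-\eta_kx)} .
\]
This is analytic on $|x|\le\tau$, so $w<\infty$. We show that $F_k(\cdot,x)$ has a pole of order at most $n$ in $t$, and leading coefficient $dW_k(x)$.

Let $k\ne k_*$. If $n\ge1$, the divided difference in \eqref{F} has a pole of order less than $n$. Indeed, its order is at most $n_1<n$ when $z_*=z_0$, and $k$ is not active when $z_*<z_0$. If $n=0$, everything on the right of \eqref{F} except $P$ is analytic in $z$. In both cases the assertion follows.

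Let $k=k_*$. We eliminate $E_k$ from \eqref{fe} by using \eqref{diag}, and \eqref{E} for $k'$:
\[
K_kF_k=(U_kx+U_{k'}X_{k'}-S)P+R_k(z,x)+R_{k'}(z,X_{k'}).
\]
By the choice of $\tau$, $xK_k(z,x)\neq0$ for $|x|\le\tau$ and $z$ near $z_*$. Apart from $P$, all functions on the right are analytic in $t$, and they are analytic in $z$ if $n=0$. The coefficient of $P$ equals $U_k(x-X_k)-\Delta$. Dividing it by $K_k$ at $z_*$ gives $W_k(x)$, as required.

\paragraph{Step 6: extraction of coefficients.}
We use the transfer theorem \cite[Theorems VI.1 and VI.3]{fs}. Let $f$ be analytic in the slit disc and $\omega\notin\{0,-1,\dots\}$. If
\[
f(z)=c\,(1-z/z_*)^{-\omega}+O\big(|1-z/z_*|^{1/2-\omega}\big)\quad\text{as }z\to z_*,
\]
then
\[
z_*^m[z^m]f=\frac{c\,m^{\omega-1}}{\Gamma(\omega)}+O(m^{\omega-3/2}).
\]
The error is estimated by a contour integral, and is uniform over families with uniform bounds. We take $\omega=\kappa+1$, first subtracting the value at $z_*$ when $n=0$. With $c_*=d/\Gamma(\kappa+1)$, we obtain \eqref{asym} for $l=0$, and
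\[
\sum_{l\ge1}\pi^k_{m,l}x^l=c_*m^\kappa z_*^{-m}\big(W_k(x)+O(m^{-1/2})\big)\qquad\text{uniformly in }|x|\le\tau .
\]
The constant $c_*$ is nonzero, and it is positive because $\pi_{m,0}>0$. Cauchy's estimate on $|x|=\tau$ gives \eqref{asym} for $l\ge1$, and summation gives \eqref{marg}. The statement on the server states follows from \eqref{idle}. \qed

\subsection{Proof of Corollary \ref{cor}}\label{pcor}
By Lemma \ref{delta}(a), $X(\rho^{-2})=1/\rho$ and $z^+>\rho^{-2}$. If $\zeta<\rho^{-2}$, then $x^*=X(\zeta)<1/\rho$. If $\zeta=\rho^{-2}$, then $x^*=1/\rho$. Conversely, let $x^*\le1/\rho$. Then $G(x^*,x^*)\le S=G(x^*,y^*)$ by \eqref{line} below, and $y^*<x^*$. So $y^*$ is the smaller of two distinct roots, and $\psi(x^*)=1$. Lemma \ref{roots}(c) now forces $\zeta\le\rho^{-2}$. Hence $\zeta-\rho^{-2}$ and $x^*-1/\rho$ have the same sign.

Put $y=1/g(1/\rho)<1/\rho$. By \eqref{line}, $x^*-1/\rho$ has the sign of
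\[
S-G(1/\rho,y)=\frac by\Big(\frac1\rho-y\Big)\Big(y-\frac{\rho\nu'}b\Big).
\]
This is the sign of $b-\rho\nu'(1-\theta+\theta\rho)$. Since $a+b=\rho(\nu+\nu')$, the last expression equals $\nu(\bar\rho_k-\rho_k)$.

At most one index is active, so the three cases give $(n_0,n_1)=(2,0)$, $(2,2)$ and $(0,2)$. At $z=\rho^{-2}$ we have $u_k=\gamma_{k'}$, $v_k=\rho^{-2}(\gamma_k+\lambda_0)$ and $\eta_k=u_kX_k/v_k$. This gives \eqref{oldprofile}. \qed

\subsection{Proof of Theorem \ref{unif}}\label{punif}
Here $z_*=\rho^{-2}<z_k^+$ for both $k$. By Steps 3 and 4 and \eqref{E}, $P$ and $E$ are meromorphic in $|z|<z_*+\varepsilon$, with a single pole at $z_*$. Their principal parts are $c_*/(1-z/z_*)$ and $c_*U(z_*)X(z_*)/(1-z/z_*)$.

Let $\bar x=1/\eta$. Then $\bar x\bar y=z_*$, and the roots of $G(\bar x,y)=S$ are $\bar y$ and $\bar y/q$. Since $q<1$, we have $\bar x<x^+$, $Z(\bar x)=z_*$ and $\psi(\bar x)=s<1$. By convexity, $Z<z_*$ and $\psi<1$ on $(1,\bar x)$, and $Z'(\bar x)>0$. By \eqref{B} and aperiodicity, after decreasing $\varepsilon$, the function $B$ is analytic in $|x|<\bar x+\varepsilon$ apart from at most a simple pole at $\bar x$.

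The open set $\Omega=\{(z,x)\in(0,\infty)^2:K(z,x)>0\}$ is convex in logarithmic coordinates. The kernel has no zero on a torus with radii in $\Omega$, since $|K(z,x)|\ge K(|z|,|x|)$. The set $\Omega$ contains $(\xi^2,\xi)$ for $\xi$ slightly above $1$. Since $K(z,\bar x)>0$ for $z_*<z<z_*/q$, it also contains a point $(\hat z,\hat x)$ with $z_*<\hat z<z_*+\varepsilon$ and $\bar x<\hat x<\bar x+\varepsilon$. Join these two points by an increasing staircase path in $\Omega$ that crosses each of the lines $z=z_*$ and $x=\bar x$ once, transversally.

Write $\pi^k_{m,l}$ as the Cauchy integral of $F$ over the torus with radii $(\xi^2,\xi)$, with $F$ given by \eqref{fe}. Move the radii along the path, one at a time. Three terms result.
\begin{itemize}
\item The pole $z=z_*$ is crossed while $X(z_*)<|x|<\bar x$. It contributes $c_*z_*^{-m}$ times the coefficient of $x^l$ in $U(x-X)/K(z_*,x)=W_k(x)$. This is $c_*w_l^kz_*^{-m}$.
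\item The pole $x=\bar x$ is crossed while $z_*<|z|<z_*/q$. It contributes a constant times
\[
\eta^l\oint\frac{g(\bar x)-\bar x/z}{K(z,\bar x)}\,\frac{dz}{z^{m+1}} .
\]
The integrand is $O(z^{-2})$ at infinity. Outside the contour it has only a simple pole, at $z_*/q$. So this term is a constant times $\eta^lq^mz_*^{-m}$.
\item The integral over the final torus is $O(\hat z^{-m}\hat x^{-l})$.
\end{itemize}
This proves \eqref{two} with some constant $A$ in place of $(s-q)/(1-s)$.

To find $A$, use \eqref{bal} at $m=0$. For an array $\eta^l(\bar xy)^{-m}$ with $G(\bar x,y)=S$, and $l\ge2$, the left side minus the right side is $\eta^l(by-\nu'g(\bar x))$. For $y=\bar y$ and $y=\bar y/q$, this equals $\eta^l\nu'/\bar y$ times $q-s$ and $1-s$, respectively. Dividing by $\eta^l$ and letting $l\to\infty$ gives $q-s+A(1-s)=0$. \qed

\section{Numerical results}\label{num}
Take the retrial system with $\lambda=4$, $\mu=16$, $\alpha_1=1$ and $\alpha_2=3$. We vary $\lambda_1$ and $\lambda_2$, with $\lambda_0=4-\lambda_1-\lambda_2>0$. Then
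\[
(\nu_1,\nu_2)=(2,6),\quad(\theta_1,\theta_2)=(\tfrac15,\tfrac37),\quad \rho=\tfrac12,\quad S=12,\quad(\bar\rho_1,\bar\rho_2)=(\tfrac{13}{20},\tfrac{15}{28}).
\]
The system is stable if and only if $\lambda_1<3$. It is strongly pooled if and only if $\lambda_1<1.5$ and $\lambda_2<2.5$. Conditions \eqref{old} cover the part with $\lambda_1<1$, whereas the $\rho^{2m}$ law holds in the part with $\lambda_1<1.3$.

The table lists exact values at six points outside \eqref{old}. It shows that all five exponents occur in the retrial system.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|l|c|c|}\hline
$(\lambda_1,\lambda_2)$&$z_*$&$(n_0,n_1)$&$\kappa$\\\hline
$(1.2,\,1)$&$z_0=4$&$(2,0)$&$0$\\
$(1.3,\,1)$&$z_0=\zeta_1=4$&$(2,2)$&$1$\\
$(1.2,\,2.5)$&$z_0=z_2^+=4$&$(1,0)$&$-1/2$\\
$(1.3,\,2.5)$&$z_0=z_2^+=\zeta_1=4$&$(1,2)$&$1/2$\\
$(0,\,3)$&$z_2^+=(8+2\sqrt7)/3\approx4.43$&$(0,0)$&$-3/2$\\
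$(2,\,1)$&$\zeta_1=(48+3\sqrt{281})/25\approx3.93$&$(0,2)$&$0$\\\hline
\end{tabular}
\end{center}
Since $b_k=4-\lambda_k$, the values $\zeta_k$ and $z_k^+$ depend only on $\lambda_k$. For $\lambda_1=1.3$ we get $x_1^*=2$, $y_1^*=10/9$ and $\lambda_1x_1^*+b_1y_1^*=5.6<6$, so $\zeta_1=4$. At $(0,3)$ neither index is active, by Lemma \ref{roots}(d).

The point $(\lambda_1,\lambda_2)=(0,2)$ satisfies \eqref{old}. For $k=2$ it has $q=100/49$ and $s=355/343$. By Remark \ref{sharp}, the approximation \eqref{two} fails there.

\section{Conclusion and future work}
For a stable GJSOQ system with $\lambda_0>0$, the distribution of the shorter orbit is asymptotic to a multiple of $m^\kappa z_*^{-m}$. The rate, the exponent and the limit law of the difference are explicit. The constant $c_*$ depends on the boundary probabilities, and we have no closed form for it. We have not treated relative asymptotics for large differences outside the range of Theorem \ref{unif}, nor the heavy traffic conjecture of \cite{dim}. It would also be interesting to find the analogue of the thresholds $\bar\rho_k$ for three or more orbits.

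\begin{thebibliography}{99}
\bibitem{any} K. Avrachenkov, P. Nain and U. Yechiali. A retrial system with two input streams and two orbit queues. \emph{Queueing Syst.} 77 (2014), 1--31.
\bibitem{dimsym} I. Dimitriou. Analysis of the symmetric join the shortest orbit queue. arXiv:2005.02683.
\bibitem{dim} I. Dimitriou. The generalized join the shortest orbit queue system: stability, exact tail asymptotics and stationary approximations. arXiv:2104.08037.
\bibitem{fs} P. Flajolet and R. Sedgewick. \emph{Analytic Combinatorics}. Cambridge University Press, 2009.
\bibitem{foley} R. D. Foley and D. R. McDonald. Join the shortest queue: stability and exact asymptotics. \emph{Ann. Appl. Probab.} 11 (2001), 569--607.
\bibitem{king} J. F. C. Kingman. Two similar queues in parallel. \emph{Ann. Math. Statist.} 32 (1961), 1314--1323.
\bibitem{kmst} C. Knessl, B. Matkowsky, Z. Schuss and C. Tier. Two parallel queues with dynamic routing. \emph{IEEE Trans. Commun.} 34 (1986), 1170--1175.
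\bibitem{km} M. Kobayashi and M. Miyazawa. Revisit to the tail asymptotics of the double QBD process: refinement and complete solutions for the coordinate and diagonal directions. arXiv:1201.3167.
\bibitem{ksm} M. Kobayashi, Y. Sakuma and M. Miyazawa. Join the shortest queue among $k$ parallel queues: tail asymptotics of its stationary distribution. arXiv:1212.0397.
\bibitem{ks} I. A. Kurkova and Y. M. Suhov. Malyshev's theory and JS-queues. Asymptotics of stationary probabilities. \emph{Ann. Appl. Probab.} 13 (2003), 1313--1354.
\bibitem{lmz} H. Li, M. Miyazawa and Y. Q. Zhao. Geometric decay in a QBD process with countable background states with applications to a join-the-shortest-queue model. \emph{Stoch. Models} 23 (2007), 413--438.
\bibitem{mt} S. P. Meyn and R. L. Tweedie. \emph{Markov Chains and Stochastic Stability}. Springer, 1993.
\bibitem{miya} M. Miyazawa. Two sided DQBD process and solutions to the tail decay rate problem and their applications to the generalized join shortest queue. In \emph{Advances in Queueing Theory and Network Applications}, Springer, 2009, 3--33.
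\bibitem{slz} Y. Song, Z. Liu and Y. Q. Zhao. Exact tail asymptotics: revisit of a retrial queue with two input streams and two orbits. arXiv:1505.04419.
\bibitem{taka} Y. Takahashi, K. Fujimoto and N. Makimoto. Geometric decay of the steady-state probabilities in a quasi-birth-and-death process with a countable number of phases. \emph{Stoch. Models} 17 (2001), 1--24.
\bibitem{zaf} Z. Zafari. \emph{The exact tail asymptotics behaviour of the joint stationary distributions of the generalized join the shortest queueing model}. M.Sc. thesis, University of British Columbia, 2012.
\bibitem{zhao} Y. Q. Zhao. Kernel method: an analytic approach for tail asymptotics in stationary probabilities of 2-dimensional queueing systems. arXiv:2101.11661.
\end{thebibliography}

\appendix
\section{Proof of Lemma \ref{stab}}\label{appA}
Let $\mathcal L$ be the generator of $Q$, and put $d_k=\nu_k+\theta_k\nu_{k'}-\lambda_k-\theta_kb_k$.

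Assume \eqref{st}. Where queue $k'$ has length $m$ and queue $k$ has length $m+l$, with $l\ge0$, set
\[
V=m^2+ml+\frac{l^2}{2(1+\theta_k)} .
\]
In the coordinates (longer queue, shorter queue), the gradient of $V$ is $m(1,1)+l(1,\theta_k)/(1+\theta_k)$. It is continuous across the diagonal, and Lipschitz on the real quadrant. Hence, at all states including those on the axes,
\[
\mathcal LV=-m(\nu_1+\nu_2-\lambda)-\frac{l\,d_k}{1+\theta_k}+O(1).
\]
The function $\sqrt V$ is comparable to $m+l$ and has bounded increments. By concavity, $\mathcal L\sqrt V\le\mathcal LV/(2\sqrt V)\le-c<0$ outside a finite set. For small $\varepsilon>0$, Taylor's formula then gives $\mathcal Le^{\varepsilon\sqrt V}\le-\frac12c\varepsilon e^{\varepsilon\sqrt V}$ outside that set. Foster's criterion and \cite[Theorem 14.3.7]{mt}, applied to the uniformized chain, give positive recurrence and the $\pi$-integrability of $e^{\varepsilon\sqrt V}$.

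Conversely, let $\pi$ exist. For $\vartheta\in\{\theta_k,1\}$ put $f=Q_k+\vartheta Q_{k'}$. The function $\mathcal L\min\{f,N\}$ has $\pi$-mean zero and is bounded uniformly in $N$. So $\mathcal Lf$ has $\pi$-mean zero. Inspection of the rates gives $\mathcal Lf\ge\lambda_k+\vartheta b_k-\nu_k-\vartheta\nu_{k'}$ everywhere, with strict inequality at the origin. The right side is therefore negative for both values of $\vartheta$, which is \eqref{st}. \qed

\section{Proof of Lemma \ref{roots}}\label{appB}
(a) The function $uv=a\nu+b\nu'+abz+\nu\nu'/z$ is strictly convex on $(0,\infty)$, and decreasing if $a=0$. Since $K(1,1)=K(\rho^{-2},1/\rho)=0$, we have $4uv\le S^2$ at $z=1$ and at $z=\rho^{-2}$. Therefore $z^+\ge\rho^{-2}$, $4uv<S^2$ on $(1,z^+)$, and a finite $z^+$ is a simple zero of $S^2-4uv$. At the other points of $|z|=z^+$ we have $4|uv|<S^2$. This proves the statements on analyticity.

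Let $\mathrm{Cat}(\xi)=2/(1+\sqrt{1-4\xi})$ be the Catalan series. Then $1/\sigma=S^{-1}\mathrm{Cat}(uv/S^2)$. So $X$ and $\eta$ are nonnegative series, convergent also on $|z|=z^+$, and $X$ is aperiodic.

For real $z\in[1,z^+]$ the roots of $K(z,\cdot)$ are $X\le1/\eta$. In particular $X(1)\le1$. Let $z\in(1,z^+]$. If $\nu'/z>b$, then $K(z,1)=(z-1)(\nu'/z-b)>0$, so $1<1/\eta$. Otherwise $u\le a+b=\lambda<S/2\le\sigma$, and again $\eta<1$.

(b) The equation is $by+\nu'/y=H(x)$, where $H(x)=S-ax-\nu/x$ is strictly concave. It has a positive root for $x=1$ and for $x=1/\rho$, so $H\ge2\sqrt{b\nu'}$ at these points. Hence $\{x>1:H(x)>2\sqrt{b\nu'}\}$ is a nonempty interval $(1,x^+)$. On it,
\[
Y=\frac{\nu'}{H}\,\mathrm{Cat}\Big(\frac{b\nu'}{H^2}\Big),\qquad \frac1H=\sum_{i\ge0}\frac{(ax+\nu/x)^i}{S^{i+1}} .
\]
Also $Y(1)=\min\{1,\nu'/b\}$. This proves (b).

For (c) and (d), put $\delta_1=ax-\nu/x$ and $\delta_2=by-\nu'/y$. We use the following facts about a positive point $(x,y)$ of the curve $G=S$.
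\begin{itemize}
\item $x$ is the smaller root of $K(xy,\cdot)$, or a double root, if and only if $\delta_1\le\delta_2$.
\item The other root of $G(x,\cdot)=S$ is $\nu'/(by)$, and passing to it changes the sign of $\delta_2$. Thus $y$ is the larger of two distinct roots if and only if $\delta_2>0$.
\item $\delta_1+\delta_2=2(ax+by)-S$.
\end{itemize}
The function $G$ is strictly convex in $(\log x,\log y)$, with gradient $(\delta_1,\delta_2)$, and $G(1,1)=S$. So at every other point of the curve,
\begin{equation}\label{conv}
\delta_1\log x+\delta_2\log y>0 .
\end{equation}
Finally, $y=1/g(x)$ satisfies $1-1/y=\theta(1-1/x)$, and therefore
\begin{equation}\label{line}
G\big(x,1/g(x)\big)-S=\Big(1-\frac1x\Big)\Big(ax+\frac{\theta b}{g(x)}-\nu-\theta\nu'\Big).
\end{equation}
For $x>1$ this has the sign of $x-x^*$. So for $1<x<x^*$, the number $1/g(x)$ lies strictly between the two roots. Hence $x<x^+$ and $\psi(x)<1$ for such $x$.

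(c) Let $x=X(z)>1$ and $y=z/x$. Then $\delta_1\le\delta_2$, and \eqref{conv} reads $(\delta_1-\delta_2)\log x+\delta_2\log z>0$. Thus $\delta_2>0$, so $y$ is the larger of two distinct roots. This gives $x<x^+$ and $Z(x)<z$.

Suppose that $\psi<1$ fails somewhere on $(1,X(z)]$. Since $\psi<1$ just to the right of $1$, we have $\psi=1$ at some point of this interval. By \eqref{line} the point is $x^*$, and $y^*=Y(x^*)$. By continuity, $x^*=X(z')$ for some $z'\in(1,z]$. By the preceding paragraph, $z'/x^*$ is the larger root $\nu'/(by^*)$, and $\delta_1\le\delta_2$ there. Hence $\delta_1+\delta_2\le0$ at $(x^*,y^*)$. So $k$ is active and $\zeta=z'\le z$.

(d) At $(x^*,y^*)$ we have $\delta_1+\delta_2\le0$ and $1\le y^*<x^*$. If $\delta_2\ge0$, the left side of \eqref{conv} would be at most $-\delta_2\log(x^*/y^*)\le0$. Hence $\delta_2<0$. This means that $by^{*2}<\nu'$, $y^*=Y(x^*)$ and $\psi(x^*)=1$.

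At the other root, $\zeta/x^*>y^*$, we have $\delta_1\le\delta_2$. So $\zeta>1$, and $x^*$ is the smaller real root of $K(\zeta,\cdot)$. It follows that $\zeta\le z^+$ and $X(\zeta)=x^*$.

By \eqref{xstar}, $ax^*-\nu=\theta(\nu'-by^*)\ge0$. Hence $a>0$ and $\nu+b\le ax^*+by^*\le S/2$. This cannot hold for both indices, because $\nu_1+b_1+\nu_2+b_2=S+\lambda_0$. \qed

\section{Proof of Lemma \ref{delta}}\label{appC}
(a) On $(1,\rho^{-2})$ we have $K_k(z,\sqrt z)>0$, so $X_k<\sqrt z$. At $z=\rho^{-2}$ the roots of $K_k$ are $1/\rho$ and $(\gamma_k+\lambda_0)/(\rho\gamma_{k'})$. Thus $X_k(\rho^{-2})=1/\rho$ if and only if $\gamma_{k'}\le\gamma_k+\lambda_0$. Moreover $z_k^+=\rho^{-2}$ if and only if equality holds.

(b) If some $\lambda_k>0$, then $z_k^+<\infty$. Otherwise $|\gamma_1-\gamma_2|=\rho^2|\nu_1-\nu_2|<\lambda=\lambda_0$, so $z_0<\infty$. Hence $z_*<\infty$.

On $(1,\rho^{-2})$, part (a) gives $\Delta>S-(U_1+U_2)\sqrt z=K_k(z,\sqrt z)>0$. From $SX_k=u_kX_k^2+v_k$ and $v_k=z(U_{k'}+\lambda_0/2)$ we obtain
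\[
\Delta X_k=\frac{\lambda_0}2\,(z-X_k^2)+U_{k'}\,(z-X_1X_2),\qquad k=1,2 .
\]
Let $\Delta(z)=0$ with $1<z\le\min\{z_1^+,z_2^+\}$. Then both $z-X_1^2$ and $z-X_2^2$ have the sign opposite to that of $z-X_1X_2$. This is possible only if $X_1=X_2=\sqrt z$. It follows that $z=\rho^{-2}$ and, by (a), that $z=z_0$. Conversely, $\Delta(z_0)=0$ when $z_0$ is finite. So $\Delta>0$ on $(1,z_*)$, and $\Delta(z_*)>0$ if $z_*<z_0$.

Let $z_*=z_0$. If $|\gamma_1-\gamma_2|<\lambda_0$, the nonnegative series $S-\Delta$ is analytic at $z_*$, and its derivative there is positive by convexity. The zero of $\Delta$ then has order $2$ in $t$. If $|\gamma_1-\gamma_2|=\lambda_0$, exactly one index has $z_k^+=z_*$, and $d\Delta/dt=-U_k\,dX_k/dt\neq0$ at $t=0$.

Finally, suppose that $z_1^+=z_2^+=z_*$. Then $u_kX_k=S/2$ at $z_*$ for both $k$. This gives $\Delta(z_*)=-\lambda_0(X_1+X_2)/2<0$, a contradiction. \qed

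\section{Proof of Lemma \ref{div}}\label{appD}
Write states as $(i,j)$, where $i$ is the length of queue $k$. Let $\mathcal D$ be a set of states that excludes the origin, let $T$ be the exit time from $\mathcal D$, and let $\mathbf e\in\mathcal D$. An excursion from the origin visits $\mathbf e$ with positive probability. The cycle formula for $\pi$ therefore gives $c>0$ such that, for all $f\ge0$,
\begin{equation}\label{cycle}
\sum_{\mathcal D}\pi f\ \ge\ c\,\mathbb E_{\mathbf e}\int_0^Tf(Q(t))\,dt .
\end{equation}
In this appendix $t$ denotes time.

(a) Take $\mathcal D=\{i>j\ge0\}$ and $(x,y)=(x^*,y^*)$. Since $G(x,y)=S$ and $1-1/y=\theta(1-1/x)$, the function $x^iy^j$ is harmonic on $\mathcal D$, including the axis. Twist the chain by this function, and extend the twisted rates to $\mathbb Z\times\mathbb N_0$.

The second coordinate is then an M/M/1 queue with arrival rate $by$ and service rate $\nu'/y$. It is positive recurrent by Lemma \ref{roots}(d), and it is empty for a fraction $1-by^2/\nu'$ of the time. The first coordinate increases at rate $ax$ and decreases at rate $(\nu+\theta\nu'1_{\{j=0\}})/x$. By \eqref{xstar}, its almost sure speed is
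\[
ax-\frac\nu x-\frac{\theta\nu'}x\Big(1-\frac{by^2}{\nu'}\Big)=a(x-1)+\frac{\theta by(y-1)}x>0 .
\]
So $i-j\to\infty$ almost surely. By translation invariance in $i$, the twisted chain started at $\mathbf e=(i_0,0)$ has $T=\infty$ with positive probability when $i_0$ is large. On this event it spends infinite time on the axis.

For $f=x^i1_{\{j=0\}}$, the expectation in \eqref{cycle} is $x^{i_0}$ times the twisted expected time on the axis before $T$. It is infinite, so $B_k(x^*)=\infty$.

(b) Take $\mathcal D=\{i>j>0\}$ and $y=z^+/x$. At $x=X(z^+)=1/\eta(z^+)>1$ we have $\delta_1=\delta_2>0$, by the proof of Lemma \ref{roots}(c). By monotonicity it suffices to treat slightly larger $x$. For such $x$ we have $\delta_1>\delta_2>0$ and $G(x,y)\ge S$.

The walk on $\mathbb Z^2$ with rates $ax$, $by$, $\nu/x$ and $\nu'/y$ has drift $(\delta_1,\delta_2)$, which points into the open cone $\{i>j>0\}$. By the law of large numbers, from a suitable $\mathbf e$ it stays in $\mathcal D$ forever with some probability $p>0$. For $f=x^iy^j$, the change of measure gives
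\[
\mathbb E_{\mathbf e}\big[f(Q(t));\,t<T\big]\ \ge\ f(\mathbf e)\,e^{(G(x,y)-S)t}\,p\ \ge\ f(\mathbf e)\,p .
\]
Integrating over $t$ and using \eqref{cycle}, we get $F_k(z^+,x)=\infty$. \qed

\end{document}
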